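# Day-to-Day Flow Dynamics for Stochastic User Equilibrium with Asymmetric Costs: A General Lyapunov Function and Thresholds for Negative Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For separable link costs, Xiao et al. (2019) showed that Fisk's formulation is a Lyapunov function for every day-to-day dynamic whose flow changes are negatively correlated with the path potentials. This study extends their theorem to continuously differentiable, monotone, asymmetric costs. We construct a generalization of Fisk's function that decreases whenever the negative correlation exceeds a threshold set by an asymmetry angle $\psi$. This yields convergence to logit stochastic user equilibrium (SUE) for trajectories that do not stall. Three measures of correlation are treated. With fixed weights, the threshold is exactly $\sin\psi$, whatever the size of the network. When correlation is the share of the largest available saving that switching travelers realize, the asymmetry tolerated at a fixed share is of exact order $1/\ln n$ on networks with $n$ paths. With the current flows as weights, the threshold is again $\sin\psi$, provided that no potential lies more than twice the noise level below the mean of its origin–destination pair. If that proviso is dropped, then for any $\psi>0$ no threshold below one works on all networks.

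**Keywords:** day-to-day • stochastic user equilibrium • Lyapunov function • asymmetric costs • stability

## 1. Introduction

Static traffic assignment predicts the flow pattern at which route choices and travel costs agree. When perception errors follow the logit model and each link cost depends only on that link's flow, the resulting stochastic user equilibrium (SUE) minimizes the convex function of Fisk (1980). Priority junctions and two-way streets violate the second assumption. The effect of one link on another then need not equal the reverse effect, and Fisk's function is no longer defined.

Day-to-day models ask whether travelers reach the equilibrium. Because their adjustment rule is rarely known, it is useful to have results that hold for many rules at once. Sandholm (2001) and Yang and Zhang (2009) gave such results for deterministic equilibria. For SUE, Xiao et al. (2019, Proposition 1) assigned a potential to each path and proved that Fisk's function decreases whenever flow changes and potentials are negatively correlated. These results require symmetric costs.

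For asymmetric monotone costs, the available theorems rely on the form of the rule. They cover the logit dynamic (Hofbauer and Sandholm 2007), the logit-based Smith dynamic (Smith and Watling 2016), logit choice with exponential smoothing (Ye 2022), Hessian dynamics (Mertikopoulos and Sandholm 2018), and protocols with an integrability or passivity property (Hofbauer and Sandholm 2009, Park et al. 2019). Hofbauer and Sandholm (2009) also showed that the sign of the correlation alone does not exclude cycles.

In this paper we determine how strong the correlation must be when nothing else is assumed about the rule. Proposition 1 gives a general Lyapunov function and a convergence theorem for smooth monotone costs under three measures of correlation. It reduces to the theorem of Xiao et al. for separable costs. Propositions 2–4 show that two of the thresholds cannot be lowered and that the third has the right dependence on the number of paths. The flow-weighted result does not apply near the boundary of the feasible set, and we prove that some restriction is unavoidable there. For the particular rules listed above, the earlier theorems remain stronger, because they place no limit on the asymmetry.

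Several ideas come from earlier work. The asymmetry angle is the sector angle of operator theory (Kato 1966). Sandholm (2014) used correlations bounded away from zero to study strict equilibria. Chen et al. (2020) defined the phase of a nonlinear system through the Hilbert transform, and Lemma 2 is a phase bound of that kind. We also use the boundary integral of Douglas (1931) and the square-root coordinates of Akin (1979). The Lyapunov function follows the "required supply" construction of Willems (1972). The connection between asymmetry and improving cycles goes back to Ville (see Hurwicz and Richter 1979).

Section 2 states the assignment problem and defines the asymmetry angle. Section 3 constructs the Lyapunov function and proves convergence. Section 4 constructs periodic flows that show the limits of the theorem. Section 5 concludes.

## 2. The Stochastic Traffic Assignment Problem with Asymmetric Costs

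Each origin–destination (OD) pair $w\in W$ has a path set $R_w$, a demand $d_w>0$, and a noise level $\theta_w>0$. There are $n$ paths in total. The feasible flows and feasible directions are

$$\Omega=\Big\{f>0:\sum_{r\in R_w}f_{rw}=d_w\ \ \forall w\Big\},\qquad T=\Big\{\xi:\sum_{r\in R_w}\xi_{rw}=0\ \ \forall w\Big\}\ne\{0\}.$$

Link flows are $v=\Delta f$, where $\Delta$ is the link–path incidence matrix. A link cost $c_a(v)$ may depend on all link flows. Summing link costs along paths gives the path cost vector $c(f)$.

**Assumption 1.** *The map $c$ is continuously differentiable near the closure of $\Omega$, and $\xi^TDc(f)\xi\ge0$ for all $f\in\Omega$ and $\xi\in T$.*

Following Xiao et al. (2019), the potential of a path is

$$\mu_{rw}=c_{rw}+\theta_w\ln f_{rw}.$$

A flow is an SUE when $\mu^T\xi=0$ for all $\xi\in T$. Equivalently, $f=g(f)$, where

$$g_{rw}=d_w\,e^{-c_{rw}/\theta_w}\Big/\sum_{k\in R_w}e^{-c_{kw}/\theta_w}.$$

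An SUE $f^*$ exists by Brouwer's theorem. Since $\xi^TD\mu\,\xi\ge\sum\theta_w\xi_{rw}^2/d_w$ on $T$, each norm on $T$ has a constant $m>0$ such that

$$(\mu(f)-\mu(f'))^T(f-f')\ge m|f-f'|^2. \tag{1}$$

Hence $f^*$ is unique. These facts persist when constants are added to the path costs. For separable link costs, $f^*$ minimizes Fisk's function

$$G(f)=\sum_a\int_0^{v_a}c_a(\omega)\,d\omega+h(f),\qquad h(f)=\sum_{w}\sum_{r\in R_w}\theta_wf_{rw}\ln f_{rw}.$$

**Definition 1.** For $b=c$ or $b=\mu$, the *asymmetry angle* $\psi_b$ is the least $\psi\in[0,\pi/2]$ such that

$$\cos\psi\,\big|\xi^TJ\eta-\eta^TJ\xi\big|\le\sin\psi\,\big(\xi^TJ\xi+\eta^TJ\eta\big) \tag{2}$$

for all $\xi,\eta\in T$ and all Jacobians $J=Db(f)$, $f\in\Omega$.

Both angles vanish for separable costs. They can be bounded from link data alone.

**Lemma 1.** *We have $\psi_\mu\le\psi_c$ and $\psi_\mu<\pi/2$. Let $C_{ab}=\partial c_a/\partial v_b$. If, for some $0<\delta<1$,*

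$$\tfrac12\sum_{b\ne a}\big(|C_{ab}|+|C_{ba}|\big)\le\delta\,C_{aa}$$

*for all links $a$ and all feasible flows, then $\sin\psi_c\le\delta$.*

**Proof.** With $z=\xi+i\eta$, condition (2) says that $\bar z^TJz$ lies in the sector $|\arg|\le\psi$. Passing from $c$ to $\mu$ adds a real number that is at least $\min_w(\theta_w/d_w)\|z\|_2^2$. The imaginary part is unchanged and is bounded by a constant times $\|z\|_2^2$. This proves the first two claims.

Next, put $\zeta=\Delta z$ and $Q=\sum_aC_{aa}|\zeta_a|^2$. The inequality $2|\zeta_a||\zeta_b|\le|\zeta_a|^2+|\zeta_b|^2$ shows that $\bar z^TDc\,z=\bar\zeta^TC\zeta$ lies in the disk with center $Q$ and radius $\delta Q$. This disk lies in the sector $|\arg|\le\arcsin\delta$. □

## 3. A Framework for SUE Day-to-Day Dynamics with Asymmetric Costs

### 3.1. A General Day-to-Day Model

A *trajectory* is a locally absolutely continuous curve $f(t)$ in $\Omega$. It may result from a rule that varies with time or depends on the past. The condition of Xiao et al. is $-\mu^T\dot f>0$ away from SUE. We quantify it by requiring

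$$-\mu^T\dot f\ \ge\ \kappa\,\sigma(f)\,|\dot f|_f\quad\text{for almost all }t. \tag{3}$$

Here $\sigma$ measures the dispersion of the potentials, $|\dot f|_f$ measures the speed of adjustment, and $\kappa$ is the strength of the negative correlation. We consider three measures and attach a threshold $s$ to each.

**3.1.1. Measure A: Fixed Weights.** Let $|\xi|_f=|\xi|$ be the norm of any fixed inner product on $T$. Let $\sigma=\max\{\mu^T\xi:\xi\in T,\ |\xi|\le1\}$ be the dual norm of $\mu$. For the standard inner product, (3) bounds the Pearson correlation between flow changes and OD-centered potentials. The threshold is

$$s=\sin\psi_\mu.$$

**3.1.2. Measure B: Realized Savings.** Let $|\xi|_f=|\xi|=\frac12\|\xi\|_1$, so that $|\dot f|$ is the net number of travelers who switch per unit time. The dual norm is $\sigma=\max_w\max_{r,k\in R_w}(\mu_{rw}-\mu_{kw})$. Condition (3) says that these travelers realize, on average, a share $\kappa$ of the largest saving in potential available in the network. The threshold is

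$$s=\frac{2e}{\pi}\max\{2,\ln n\}\tan\psi_\mu.$$

**3.1.3. Measure C: Flow Weights.** Let $\bar\mu_w=\sum_rf_{rw}\mu_{rw}/d_w$ and

$$\nu_w=\max\Big\{0,\ \bar\mu_w-\min_r\mu_{rw}-2\theta_w\Big\}.$$

Thus $\nu_w>0$ only if some path is neglected, in the sense that its potential is more than $2\theta_w$ below the mean. Put

$$|\xi|_f^2=\sum_{w,r}\frac{\xi_{rw}^2}{f_{rw}},\qquad \sigma^2=\sum_{w,r}f_{rw}(\mu_{rw}-\bar\mu_w)^2+\sum_wd_w\nu_w^2. \tag{4}$$

When $\nu=0$, condition (3) bounds the correlation, across travelers, between the OD-centered potential of a traveler's path and its growth rate $\dot f_{rw}/f_{rw}$. The threshold is

$$s=\sin\psi_c.$$

For all three measures, $\sigma$ is continuous, vanishes only at $f^*$, and tends to infinity at the boundary of $\Omega$. Moreover, $|\xi|_f$ is at least a fixed positive multiple of $\|\xi\|_2$.

### 3.2. Potentials Along a Closed Curve

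For separable costs, $\oint\mu^Tdf=0$ around every closed curve. We now replace this identity by an inequality.

For a Lipschitz $2\pi$-periodic function $z=a_0+\sum_{k\ge1}(a_k\cos kt+b_k\sin kt)$, define

$$\Lambda z=\sum_{k\ge1}k(a_k\cos kt+b_k\sin kt).$$

This is the conjugate function, or periodic Hilbert transform, of $\dot z$. Write $\langle y,z\rangle=\int_0^{2\pi}y^Tz\,dt$. We use three classical facts. First, Parseval's identity gives

$$\langle\dot z,\Lambda z\rangle=0,\qquad\|\Lambda z\|_{L^2}=\|\dot z\|_{L^2}. \tag{5}$$

Second, for Lipschitz periodic $y$ and $z$, the formula of Douglas (1931) reads

$$\langle y,\Lambda z\rangle=\frac1{8\pi}\int_0^{2\pi}\!\!\int_0^{2\pi}\frac{(y(t)-y(t'))^T(z(t)-z(t'))}{\sin^2((t-t')/2)}\,dt\,dt'. \tag{6}$$

Third, for real scalar $z$, $2\le q<\infty$, and $1/p+1/q=1$, the theorem of Pichorides (1972) gives

$$\|\Lambda z\|_{L^p}\le\cot\big(\pi/(2q)\big)\,\|\dot z\|_{L^p}. \tag{7}$$

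**Lemma 2.** *Let $b=c$ or $b=\mu$. Every Lipschitz $2\pi$-periodic curve $f$ in $\Omega$ satisfies*

$$\cos\psi_b\,|\langle b(f),\dot f\rangle|\le\sin\psi_b\,\langle b(f),\Lambda f\rangle.$$

**Proof.** The Fejér means of $f$ lie in the convex hull of its image, which is a compact subset of $\Omega$. They converge to $f$ uniformly, and their derivatives converge in $L^2$. By (5), we may therefore assume that $f$ is a trigonometric polynomial.

Let $X$ be the harmonic extension of $f$ to the unit disk. By Poisson's formula and the convexity of $\Omega$, it takes values in $\Omega$. Its Cartesian partial derivatives $X_1,X_2$ lie in $T$, and its outward normal derivative on the circle is $\Lambda f$. With $J=Db(X)$, Green's theorem gives

$$\langle b(f),\dot f\rangle=\iint\big(X_2^TJX_1-X_1^TJX_2\big).$$

Since $X$ is harmonic, the divergence theorem gives

$$\langle b(f),\Lambda f\rangle=\iint\big(X_1^TJX_1+X_2^TJX_2\big).$$

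Integrating (2) over the disk completes the proof. □

**Lemma 3.** *For each of the three measures, every closed absolutely continuous curve in $\Omega$ satisfies*

$$\Big|\oint\mu^Tdf\Big|\le s\oint\sigma(f)\,|df|_f. \tag{8}$$

**Proof.** It suffices to find conjugate exponents $p,q\in(1,\infty)$ such that all Lipschitz $2\pi$-periodic curves satisfy

$$|\langle\mu,\dot f\rangle|\le s\,\|\sigma\|_{L^q}\,\big\||\dot f|_f\big\|_{L^p}. \tag{9}$$

Indeed, neither side of (8) depends on the parametrization. Given a nonconstant curve and $\varepsilon>0$, parametrize it over $[0,2\pi]$ with speed $|\dot f|_f$ proportional to $(\sigma+\varepsilon)^{q-1}$. Hölder's inequality for $\sigma+\varepsilon$ and $|\dot f|_f$ is then an equality. The right side of (9) is thus at most $s\oint(\sigma+\varepsilon)|df|_f$, and we let $\varepsilon\to0$.

We will use the following implication for functions with values in a Euclidean space:

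$$\cos\psi\,|\langle y,\dot z\rangle|\le\sin\psi\,\langle y,\Lambda z\rangle\quad\Longrightarrow\quad|\langle y,\dot z\rangle|\le\sin\psi\,\|y\|_{L^2}\|\dot z\|_{L^2}. \tag{10}$$

To prove it, square the hypothesis to obtain $\langle y,\dot z\rangle^2\le\sin^2\psi\,(\langle y,\dot z\rangle^2+\langle y,\Lambda z\rangle^2)$. Then apply Bessel's inequality together with (5).

*Measure A.* In orthonormal coordinates on $T$, let $z$ represent $f-f^*$ and let $y$ represent the functional $\xi\mapsto\mu^T\xi$. Lemma 2 and (10) give (9) with $p=q=2$.

*Measure B.* Subtract from each potential the midpoint of the range of potentials of its OD pair, and call the result $u$. Then $\|u\|_\infty=\sigma/2$. Since $\Lambda f\in T$, Hölder's inequality and (7) give

$$\begin{aligned}\langle\mu,\Lambda f\rangle=\langle u,\Lambda f\rangle&\le\cot\frac{\pi}{2q}\,\Big(\int\|u\|_q^q\,dt\Big)^{1/q}\Big(\int\|\dot f\|_p^p\,dt\Big)^{1/p}\\&\le\frac{2q}{\pi}\,n^{1/q}\,\|\sigma\|_{L^q}\,\big\||\dot f|\big\|_{L^p}.\end{aligned}$$

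The last step uses $\|u\|_q\le n^{1/q}\sigma/2$ and $\|\dot f\|_p\le2|\dot f|$. Take $q=\max\{2,\ln n\}$, so that $n^{1/q}\le e$. Lemma 2 then gives (9).

*Measure C.* The weights now change along the curve, and the entropy term compensates for this. Define

$$u_{rw}=\mu_{rw}-\bar\mu_w+\nu_w\ge-2\theta_w,\qquad x_{rw}=\sqrt{f_{rw}},\qquad y_{rw}=u_{rw}x_{rw},\qquad z=2x.$$

These functions are Lipschitz in $t$, with $\|y\|_2=\sigma$ and $\|\dot z\|_2=|\dot f|_f$. By flow conservation and $\oint dh=0$,

$$\langle c,\dot f\rangle=\langle\mu,\dot f\rangle=\langle y,\dot z\rangle. \tag{11}$$

Let primes denote values at a second time. For each path,

$$(u-u')(f-f')=(y-y')(z-z')-(u+u')(x-x')^2.$$

The logarithmic mean of $x$ and $x'$ is at most their arithmetic mean, so

$$(\ln f-\ln f')(f-f')\ge4(x-x')^2.$$

Since $u+u'\ge-4\theta_w$, these two relations give

$$(u-u')(f-f')-\theta_w(\ln f-\ln f')(f-f')\le(y-y')(z-z').$$

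Sum over all paths. Terms that are constant within an OD pair cancel, leaving

$$(c-c')^T(f-f')\le(y-y')^T(z-z').$$

By (6), $\langle c,\Lambda f\rangle\le\langle y,\Lambda z\rangle$. Lemma 2 with $b=c$, together with (11), now gives the hypothesis of (10) with $\psi=\psi_c$. This proves (9) with $p=q=2$. □

### 3.3. A General Lyapunov Function

For an absolutely continuous curve $\gamma$ in $\Omega$, put $U(\gamma)=\int_\gamma(\mu^Tdf+s\,\sigma\,|df|_f)$. Define

$$V(f)=\inf\{U(\gamma):\gamma\text{ runs from }f^*\text{ to }f\}. \tag{12}$$

This function does not depend on the adjustment rule.

**Proposition 1.** *Under Assumption 1, fix one of the Measures A–C with its threshold $s$. Then $V$ is bounded and locally Lipschitz, $V(f^*)=0$, and every trajectory satisfies*

$$\frac{dV}{dt}\le\mu^T\dot f+s\,\sigma\,|\dot f|_f\quad\text{for almost all }t. \tag{13}$$

*For separable link costs, $s=0$ and $V=G-G_{\min}$. Moreover, the following hold.*

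*(i) Let $F:\Omega\to T$ be continuous with $F(f^*)=0$. Let $K\ni f^*$ be a relatively closed subset of $\Omega$ that no solution of $\dot f=F(f)$ leaves. Suppose that*

$$-\mu^TF>s\,\sigma\,|F|_f\quad\text{on }K\setminus\{f^*\}. \tag{14}$$

*Then $V>0$ on $K\setminus\{f^*\}$, and $f^*$ is Lyapunov stable within $K$. If $s>0$, every maximal solution in $K$ exists for all $t\ge0$ and converges to $f^*$. If $s=0$, this holds for those that do not tend to the boundary of $\Omega$.*

*(ii) Every trajectory on $[0,t_1)$, $t_1\le\infty$, that satisfies (3) with $\kappa>s$ converges to a point of $\Omega$ as $t\to t_1$. The limit is $f^*$ if $t_1=\infty$ and the trajectory does not stall, meaning that $|\dot f|_f\ge a(f)$ almost everywhere for some continuous function $a$ that is positive away from $f^*$.*

*(iii) For Measures A and B, suppose that a trajectory on $[0,\infty)$ satisfies (3) with $\kappa>s$ and that $|\dot f|\ge a_0\sigma$ for a constant $a_0>0$. Then*

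$$|f(t)-f^*|\le\sqrt{\frac{1+s}{\kappa-s}}\;\frac{\sigma(f(0))}{m}\,\exp\Big(-m\,a_0\,\frac{\kappa-s}{1+s}\,t\Big).$$

**Proof.** *Properties of $V$.* By Lemma 3, $U\ge0$ on closed curves, so $V(f^*)=0$.

On the segment $f_\tau=(1-\tau)f+\tau f^*$ we have $f_\tau\ge\tau f^*$. The integrand of $U$ is therefore bounded in absolute value by a constant times $(1+|\ln\tau|)\tau^{-1/2}$, uniformly in $f$. Hence $|U|\le U_0$ on all these segments, in either direction, for some constant $U_0$. The outward segment gives $V\le U_0$. Closing an arbitrary curve with the inward segment gives $V\ge-U_0$.

Concatenation shows that $V(f')-V(f)\le U(\gamma)$ for every curve $\gamma$ from $f$ to $f'$. Taking short segments shows that $V$ is locally Lipschitz. Taking pieces of a trajectory gives (13).

If $s=0$, Lemma 3 makes the integral in (12) independent of the curve, so $dV=\mu^Tdf$. By (1), $V$ is then strictly convex with its minimum at $f^*$. For separable costs it equals $G-G_{\min}$.

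*The boundary.* We claim that a trajectory satisfying (3) with some $\kappa>0$ cannot tend to the boundary. Suppose that it does. Then $\sigma\to\infty$.

For Measure C, the first sum in the expression (4) for $\sigma^2$ is bounded on $\Omega$. By the Cauchy–Schwarz inequality, $|\mu^T\dot f|$ is at most a constant times $|\dot f|_f$. Thus (3) eventually forces $\dot f=0$, a contradiction.

For Measures A and B, we have $dh/dt=\mu^T\dot f-c^T\dot f$ with $c$ bounded. For every $M>0$, it follows that $dh/dt\le-M|\dot f|$ from some time onward. Since $h$ is bounded, the trajectory has finite length and a limit $\bar f$ on the boundary. Furthermore, for every $M$ we eventually have

$$h(f(t))-h(\bar f)\ge M|f(t)-\bar f|>0.$$

Near $\bar f$, however, the terms of $h$ with $\bar f_{rw}=0$ are nonpositive, and the other terms are Lipschitz. So $h(f)-h(\bar f)\le M_0|f-\bar f|$ for a fixed $M_0$. This contradiction proves the claim.

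*Part (i).* By (13) and (14), $V$ is nonincreasing along solutions in $K$ and strictly decreasing away from $f^*$. If $s>0$, the claim applies with $\kappa=s$. It therefore suffices to consider a maximal solution that does not tend to the boundary. Such a solution exists for all $t\ge0$ and has a limit point in $\Omega$.

Suppose that a limit point $p\in\Omega$ differs from $f^*$. On the intersection of $K$ with a small closed ball around $p$, the field $F$ is bounded and $dV/dt\le-\varepsilon$ for some $\varepsilon>0$. The solution visits the concentric ball of half the radius at arbitrarily late times. After each visit it remains in the larger ball for at least a fixed time. Hence $V\to-\infty$, which is impossible.

Thus $f^*$ is the only limit point in $\Omega$. The solution converges to it, since otherwise it would also have a limit point on a small sphere around $f^*$.

When $s>0$, convergence and strict decrease give $V>0$ on $K\setminus\{f^*\}$. When $s=0$, this was shown above. So $V$ has a positive lower bound on the intersection of $K$ with any small sphere around $f^*$. Solutions starting close enough to $f^*$ cannot reach that sphere, which proves stability.

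*Part (ii).* From (3) and (13),

$$\frac{dV}{dt}\le-(\kappa-s)\,\sigma\,|\dot f|_f. \tag{15}$$

Hence $\int\sigma|\dot f|_f\,dt<\infty$. Suppose that the trajectory has two limit points in the closure of $\Omega$. One of them differs from $f^*$, and the trajectory crosses a small annulus around it infinitely often. Since $\sigma$ has a positive lower bound on that annulus, the integral would diverge. The trajectory therefore converges, and its limit lies in $\Omega$ by the claim. If $t_1=\infty$ and the trajectory does not stall, a limit other than $f^*$ would again make the integral diverge.

*Part (iii).* Fix $f$. For $0\le\tau\le1$, let $x_\tau$ be the SUE obtained by subtracting the constant vector $\tau\mu(f)$ from the path costs. Then $x_0=f^*$, $x_1=f$, and $\sigma(x_\tau)=\tau\sigma(f)$. By (1), this curve is Lipschitz with constant $\sigma(f)/m$. Using it in (12) gives

$$V(f)\le\frac{1+s}{2m}\,\sigma(f)^2. \tag{16}$$

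By (15) and (16), $dV/dt\le-2ma_0\frac{\kappa-s}{1+s}V$. By (ii), the trajectory converges to $f^*$. Since (1) gives $\sigma\ge m|f-f^*|$, integrating (15) yields

$$V(f(t))\ge(\kappa-s)\int_t^\infty\sigma|\dot f|\,dt'\ge\tfrac12(\kappa-s)\,m\,|f(t)-f^*|^2.$$

Combining the decay of $V$, this lower bound, and (16) at $t=0$ proves (iii). □

With separable costs and $K=\Omega$, part (i) is Proposition 1 of Xiao et al. (2019), with the continuity and boundary provisos made explicit. Continuous nondecreasing link costs suffice in that case, because (8) holds trivially.

For Measure C, only $\dot f=0$ satisfies (3) with $\kappa>0$ close to the boundary. The result therefore concerns trajectories along which $\nu$ is zero or moderate. Section 4.3 shows that the term $\nu$ cannot be omitted.

We next verify (3) for the three dynamics of Xiao et al. Dropping the index $w$, and with $\alpha=\alpha_w>0$, they are

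$$\begin{aligned}&\text{logit-based Smith:}&&\dot f_r=\alpha\sum_k\big(f_k[\mu_k-\mu_r]_+-f_r[\mu_r-\mu_k]_+\big),\\&\text{logit:}&&\dot f_r=\alpha(g_r-f_r),\\&\text{logit-based Brown–von Neumann–Nash (BNN):}&&\dot f_r=\alpha\Big(d[\bar\mu-\mu_r]_+-f_r\sum_k[\bar\mu-\mu_k]_+\Big).\end{aligned}$$

**Lemma 4.** *Let $C_0$ bound the cost differences within OD pairs. For Measures A and B, the three dynamics satisfy (3) on all of $\Omega$ with a constant $\kappa_0>0$. This constant depends only on $C_0$, the norm, and the numbers $\alpha_w,d_w,\theta_w,|R_w|$.*

**Proof.** Fix an OD pair with path set $R$. Put $o=\max_r\mu_r-\min_r\mu_r$ and $\beta=e^{-C_0/\theta}/|R|$. Comparison with a path of largest flow shows that a path of highest potential carries at least $\beta d$. Also, $g_r\ge\beta d$ for every $r$.

For the Smith dynamic,

$$-\mu^T\dot f=\alpha\sum_{r,k}f_r[\mu_r-\mu_k]_+^2\ge\alpha\beta d\,o^2.$$

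For the BNN dynamic, $\bar\mu-\min_r\mu_r\ge\beta o$, so

$$-\mu^T\dot f=\alpha d\sum_r[\bar\mu-\mu_r]_+^2\ge\alpha\beta^2d\,o^2.$$

In both cases, $\|\dot f\|_1\le2\alpha d|R|\,o$.

For the logit dynamic, put $\ell_r=\ln(f_r/g_r)$. This equals $\mu_r/\theta$ up to a common constant. Since $\min_r\ell_r\le0\le\max_r\ell_r$, we have $o/(2\theta)\le\max_r|\ell_r|\le o/\theta$. The identity $|f_r-g_r|=\max\{f_r,g_r\}(1-e^{-|\ell_r|})$ gives

$$-\mu^T\dot f=\alpha\theta\sum_r|\ell_r||f_r-g_r|\ge\tfrac12\alpha\beta d\,o\,(1-e^{-o/(2\theta)}),\qquad\|\dot f\|_1\le2\alpha d\,(1-e^{-o/\theta}).$$

Each dynamic therefore has constants $k_1,k_2>0$ such that, for every $w$,

$$-\mu_w^T\dot f_w\ge k_1o_w\varphi(o_w),\qquad\|\dot f_w\|_1\le k_2\varphi(o_w).$$

Here $\varphi(o)=o$ for the Smith and BNN dynamics, and $\varphi(o)=\min\{o,1\}$ for the logit dynamic. Considering the OD pair with the largest $o_w$ gives (3) for Measure B with $\kappa=2k_1/(k_2|W|)$. Take the least of the three values. Equivalence of norms gives the result for Measure A. □

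The velocities that satisfy (3) form a convex cone. If $s<\kappa_0$, Proposition 1(ii) therefore gives convergence to SUE under arbitrary switching among these dynamics, and under any time-varying convex combination of them.

## 4. Existence of Periodic Path Flows

This section shows how far the thresholds are necessary. Periodic trajectories are understood to be nonconstant.

### 4.1. Fixed Weights

For Measure A, the threshold is exact for each individual cost function, in the following sense.

**Proposition 2.** *Under Assumption 1, the following are equivalent for $0\le\kappa<1$.*

*(a) $\kappa\ge\sin\psi_\mu$.*

*(b) Whatever constants are added to the path costs, and whatever inner product is chosen on $T$, no continuous field $F$ that vanishes at the SUE and satisfies $-\mu^TF>\kappa\sigma|F|$ elsewhere has a periodic orbit.*

**Proof.** Adding constants does not change $\psi_\mu$. Hence (a) implies (b) by Proposition 1(i).

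Suppose that (a) fails. Choose $\hat f$ at which the least angle $\hat\psi$ satisfying (2) for $J=D\mu(\hat f)$ has $\sin\hat\psi>\kappa$. Add constants that make $\hat f$ the SUE, and use the symmetric part of $J$ as the inner product on $T$.

Let $\mu^\sharp(f)\in T$ represent the functional $\xi\mapsto\mu(f)^T\xi$. Then

$$\mu^\sharp(\hat f+\xi)=\xi+B\xi+o(|\xi|),$$

where $B$ is skew-adjoint with norm $\tau=\tan\hat\psi>0$. On some invariant plane, $B/\tau$ is a rotation through a right angle. Circles around $\hat f$ in this plane are periodic orbits of the field $Y(\hat f+\xi)=-B\xi/\tau$. As their radius tends to zero,

$$\frac{-\mu^TY}{\sigma|Y|}\longrightarrow\frac{\tau}{\sqrt{1+\tau^2}}=\sin\hat\psi \tag{17}$$

uniformly on the circle.

A small circle therefore lies in the open set where $-\mu^TY>\kappa\sigma|Y|$. Take a smooth function $0\le\chi\le1$ that is supported in this set and equals one on the circle. Put

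$$F=\chi Y-(1-\chi)\mu^\sharp.$$

This field vanishes at $\hat f$. Elsewhere it satisfies the strict inequality, because that inequality defines a convex cone containing $-\mu^\sharp$. The circle is a periodic orbit of $F$, so (b) fails. □

Taking $\kappa=0$ shows that negative correlation alone excludes cycles under all constant path tolls if and only if $Dc$ is symmetric on $T$. The hypothesis of Xiao et al. must therefore be strengthened once costs are asymmetric.

### 4.2. Realized Savings

**Proposition 3.** *Fix $0<\kappa<1$ and an even $n\ge8$, and use Measure B. On any network with $n$ paths that satisfies Assumption 1, no periodic trajectory satisfies (3) if*

$$\tan\psi_c<\frac{\pi\kappa}{2e\ln n}.$$

*Conversely, let*

$$\tau>\frac{1+\kappa}{1-\kappa}\cdot\frac{\pi}{2\ln(n/4)}.$$

*Then there is a network with $n$ paths, affine monotone costs, and $\tan\psi_c\le\tau$ that has a periodic trajectory satisfying (3) for all sufficiently small noise levels.*

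**Proof.** The first claim follows from Lemma 1 and Proposition 1(ii).

For the second, let $N=n/2$. We use the cosecant matrix familiar from Hilbert's inequality (Montgomery and Vaughan 1974):

$$H_{jj}=0,\qquad H_{jk}=\frac1{N\sin(\pi(j-k)/N)}\quad(1\le j\ne k\le N).$$

It is skew-symmetric. For $l=1,\dots,N$, the vector $(e^{i\pi(2l-1)k/N})_k$ is an eigenvector with eigenvalue

$$-\frac iN\sum_{k=1}^{N-1}\frac{\sin((2l-1)\pi k/N)}{\sin(\pi k/N)}=-i\,\frac{N+1-2l}{N}.$$

The sum is evaluated using $\sin((2l-1)x)/\sin x=1+2\sum_{j=1}^{l-1}\cos2jx$. Thus $\|H\|_2\le1$. The absolute values in each row sum to

$$L=\sum_{k=1}^{N-1}\frac1{N\sin(\pi k/N)}\ge\frac2\pi\sum_{1\le k<N/2}\frac1k\ge\frac2\pi\ln\frac n4.$$

Take $N$ OD pairs, each with demand 2, noise level $\theta$, and two parallel links. Write their flows as $1\pm z_j$. Let their costs be $c_0\pm\frac12((I-\tau H)z)_j$, with $c_0$ large enough to make them positive. The costs are monotone, and $\tan\psi_c\le\tau$. The potential difference in pair $j$ is

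$$\Phi_j=z_j-\tau(Hz)_j+\theta\ln\frac{1+z_j}{1-z_j}.$$

In these coordinates, $\mu^T\dot f=\Phi^T\dot z$, $|\dot f|=\|\dot z\|_1$, and $\sigma=\|\Phi\|_\infty$.

Start with every $z_j=-\frac12$. Raise $z_1,\dots,z_N$ to $\frac12$ one at a time, and then lower them in the same order. While $z_j$ rises, every other $z_k$ has the sign of $H_{jk}$, so $(Hz)_j=L/2$. Consequently,

$$-\Phi_j\ge\tfrac12(\tau L-1)-\theta\ln3,\qquad\sigma\le\tfrac12(\tau L+1)+\theta\ln3.$$

The lowering phase is symmetric. By the choice of $\tau$, we have $(\tau L-1)/(\tau L+1)>\kappa$. Hence (3) holds along the whole cycle when $\theta$ is small. □

For fixed $\kappa$, the tolerated asymmetry is therefore of exact order $1/\ln n$.

### 4.3. Flow Weights

Consider one OD pair with unit demand and $n\ge3$ parallel links, indexed modulo $n$. Let $p_j=(\cos\frac{2\pi j}n,\sin\frac{2\pi j}n)^T$. Let $Q$ be the planar rotation through $-\psi$, where $0<\psi<\pi/2$, and set

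$$c_j(f)=2+p_j^TQ\sum_kf_kp_k. \tag{18}$$

These costs are positive, affine, and monotone, and $\psi_c=\psi$. The example adapts the relation between rotations and cyclic monotonicity in Asplund (1970).

**Proposition 4.** *For the costs (18), the following hold.*

*(i) Let $n=3$ and $0\le\kappa<\sin\psi$. For all sufficiently small $\theta$, there is a periodic trajectory with $\nu=0$ that satisfies (3) for Measure C. It also satisfies (3) for Measure A with the standard inner product.*

*(ii) Let $n>\pi/\psi$ and $0\le\kappa<1$. If $\nu$ is omitted from (4), then for all sufficiently small $\theta$ there is a periodic trajectory that satisfies (3) for the resulting measure.*

**Proof.** (i) The SUE is the uniform flow. In suitable orthonormal coordinates on $T$, the Jacobian of $\mu$ there is $\frac32Q+3\theta I$. Its symmetric part is a multiple of the standard inner product, and its angle satisfies

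$$\tan\hat\psi=\frac{\sin\psi}{\cos\psi+2\theta}.$$

For small $\theta$, we have $\sin\hat\psi>\kappa$. By (17), small circles around the SUE satisfy (3) for Measure A. On small circles $\nu=0$, and the weights $f_j$ tend to $1/3$ as the radius shrinks. The ratio in (17) thus has the same limit for Measure C.

(ii) First take $\theta=0$, and use the coordinates $x_j=\sqrt{f_j}$ on the unit sphere. Define the smooth tangent field

$$X_j(x)=\tfrac12x_j(\bar c-c_j),\qquad\bar c=\sum_kf_kc_k.$$

With $\nu$ omitted, we have $-c^T\dot f=4X^T\dot x$, $\sigma=2\|X\|_2$, and $|\dot f|_f=2\|\dot x\|_2$. The correlation in (3) is therefore the cosine of the angle between $\dot x$ and $X$.

Consider the closed edge on which only links $j$ and $j+1$ carry flow. There, $\sum_kf_kp_k$ is nonzero and makes an angle $\vartheta\in[-\pi/n,\pi/n]$ with $p_j+p_{j+1}$. The difference $c_{j+1}-c_j$ is a positive multiple of $\sin(\vartheta-\psi)$, which is negative because $\pi/n<\psi<\pi/2$.

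The open edge is thus an orbit of $X$ running from vertex $j$ to vertex $j+1$. In the invariant face with links $j-1,j,j+1$, vertex $j$ is a hyperbolic saddle. Its stable and unstable separatrices are the two adjacent edges.

On the open edge from $j$ to $j+1$, choose a point $a_j$ and a later point $b_j$. The cosine equals one along the great-circle arc between them. By continuity, it exceeds $\kappa$ along the arc from any point near $a_j$ to any point near $b_j$.

Because vertex $j$ is a saddle, its face contains orbit segments that start arbitrarily near $b_{j-1}$ and end arbitrarily near $a_j$. By continuous dependence on initial conditions, there are also such segments with all $n$ coordinates positive. Along them the cosine equals one.

Join consecutive orbit segments by great-circle arcs, which also have positive coordinates. This gives a closed piecewise smooth curve in $\Omega$ on which $X\ne0$ and the cosine exceeds $\kappa$ uniformly. The curve is compact, so the inequality persists when $c$ is replaced by $c+\theta\ln f$ with $\theta$ small. □

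## 5. Conclusion and Future Research

This study has extended the general Lyapunov function for logit SUE from separable costs to smooth monotone costs. The function (12) decreases under every adjustment rule whose negative correlation exceeds a threshold, and the threshold depends on how correlation is measured. With fixed weights it equals $\sin\psi_\mu$. With realized savings, a factor of order $\ln n$ is necessary and sufficient. With flow weights it equals $\sin\psi_c$ as long as no path is neglected, while neglected paths allow cycles at correlations arbitrarily close to one.

Three questions remain open. The constants in Proposition 3 do not match. We do not know whether $2\theta_w$ is the largest allowance in $\nu_w$ that preserves the threshold $\sin\psi_c$. It is also unknown whether (12) can be combined with a kinetic term to treat second-order models with asymmetric costs.
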